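\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator*{\PMin}{PMin}
\DeclareMathOperator*{\Min}{Min}
\DeclareMathOperator*{\Max}{Max}

\title{Conic linear vector optimization duality\\ without proper efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\textbf{Abstract.} Beyond the polyhedral case, strong duality statements with matrices as dual variables usually concern proper or weak efficiency. We show that Isermann's classical dual, written in a form that also allows a zero right-hand side, reaches \textit{all} the efficient solutions of a conic linear vector optimization problem in three situations, for any number of objectives. First, let the cones be semialgebraic, as in semidefinite programming, or more generally o-minimal. Then this holds for arbitrary fixed matrices and all right-hand sides outside a set of lower dimension, the multipliers being Jacobians of selections of the efficient values. Second, we characterize the constraint cones for which it holds for every strictly feasible problem. A second-order cone times an orthant is one of them, while the semidefinite cone of order three is not. Third, for arbitrary pointed closed convex cones it holds for almost all matrices, simultaneously for all strictly feasible right-hand sides. We also prove converse duality, and show that no dual of the same form can remove the exceptional right-hand sides.

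\section{Introduction and preliminaries}

Vectors are columns and ``$^T$'' denotes transposition. The interior, relative interior, closure, linear hull and orthogonal complement of a set $S$ are written $\inte S$, $\ri S$, $\cl S$, $\spa S$ and $S^\perp$, and $s^\perp:=\{s\}^\perp$. Cones contain the origin, but are closed only when this is stated. The \textit{dual cone} of a cone $N$ is $N^*=\{s: s^Tx\geq 0\ \forall x\in N\}$. A vector is \textit{lexicographically nonnegative} if it is zero or its first nonzero entry is positive.

Throughout, $K\subseteq\R^k$ is a pointed closed convex cone other than $\{0\}$, we fix some $\kappa_0\in K\setminus\{0\}$, and $K^{*0}=\{\lambda:\lambda^T\kappa>0\ \forall\kappa\in K\setminus\{0\}\}$. We write $v\leq_K w$ when $w-v\in K\setminus\{0\}$. For $M\subseteq\R^k$, the set $\Min(M,K)$ consists of the $\bar v\in M$ for which no $v\in M$ fulfills $v\leq_K\bar v$, and $\Max(M,K)=\Min(M,-K)$. The points of $M$ at which some $\lambda\in K^{*0}$ attains its minimum over $M$ form the set $\PMin(M,K)$ of \textit{properly minimal} elements.

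Scalar duality will be used in the following form, obtained by taking a subgradient of the optimal value function (see \cite[Theorems 7.2 and 23.4]{RC}).
\begin{itemize}
\item[(S)] If $N\subseteq\R^n$ is a convex cone, $b\in\ri A(N)$ and $\alpha=\inf\{c^Tx:x\in N,\ Ax=b\}$ is finite, there exists $z$ with $c-A^Tz\in N^*$ and $z^Tb=\alpha$.
\end{itemize}

\textit{Definable} means definable in a fixed o-minimal structure on the real field. The reader may think of semialgebraic sets and maps, which cover the polyhedral, second-order, semidefinite and copositive cones. Larger structures contain the exponential and power cones, too. We need only these standard facts (see \cite{VD,VM}).
\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable sets and maps are definable. A definable subset of $\R^m$ with empty interior is a finite union of $C^1$ manifolds of dimension less than $m$. We call such a set \textit{thin}.
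\item[(O2)] A definable set-valued map with nonempty values has a definable selection.
\item[(O3)] A definable map on a nonempty open set is $C^1$ on some open ball.
\end{itemize}

The \textit{conic linear vector optimization problem} is
$$(P)\qquad \Min_{x\in\cA}Lx,\qquad \cA=\{x\in C:Ax=b\},$$
where $L\in\R^{k\times n}$, $A\in\R^{m\times n}$, $b\in\R^m$ and $C\subseteq\R^n$ is a pointed closed convex cone. It is \textit{strictly feasible} if $b\in\ri A(C)$, that is, if $\cA$ meets $\ri C$. The duals below were designed for $C=\R^n_+$, and we write them for a general $C$. Isermann's dual \cite{IS} is
$$(D^I)\qquad \Max_{U\in\cB^I}h^I(U),\qquad h^I(U)=Ub,$$
where
$$\cB^I=\big\{U\in\R^{k\times m}:(L-UA)(C)\cap(-K)=\{0\}\big\}.$$
It can fail when $b=0$. Hamel, Heyde, L\"ohne, Tammer and Winkler \cite{H5} repaired this with the dual $(D^H)$, which has the same feasible set and the set-valued objective
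$$h^H(U)=Ub+\Min\big((L-UA)(C),K\big).$$
Bo\c t, Grad and Wanka \cite{BGW}, whose note is our starting point, obtained the same effect with the vector-valued dual
$$(D^S)\qquad \Max_{(\lambda,U,v)\in\cB^S}h^S(\lambda,U,v),\qquad h^S(\lambda,U,v)=Ub+v,$$
where
$$\cB^S=\big\{(\lambda,U,v)\in K^{*0}\times\R^{k\times m}\times\R^k:\lambda^Tv=0,\ (L-UA)^T\lambda\in C^*\big\}.$$
They compared it with Jahn's Lagrange-type dual $(D^L)$ from \cite{JA}, which maximizes $h^L(\lambda,z,v)=v$ over
$$\cB^L=\big\{(\lambda,z,v)\in K^{*0}\times\R^m\times\R^k:\lambda^Tv\leq z^Tb,\ L^T\lambda-A^Tz\in C^*\big\}.$$
For $C=\R^n_+$ it is shown in \cite{BGW} that the minimal values of $(P)$ are exactly the maximal values of $(D^S)$. The proof rests on the fact that all the efficient solutions are then properly efficient.

This fact is already false for a disc, and the question arises whether the coincidence of primal and dual efficient values is a purely polyhedral phenomenon. The usual nonpolyhedral duality theorems treat properly efficient solutions, or work with weak efficiency and the related infimal sets (see \cite{DVO,JA,HLRT}, and \cite{WBG} for semidefinite constraints). In conjugate duality the existence of the required matrices enters as a stability hypothesis \cite{TS}. Brumelle \cite{BR} introduced a notion of Isermann efficiency for convex programs and compared it with efficiency and proper efficiency. Improperly efficient solutions have been reached with other dual objects, namely lexicographic constructions by Mart\'\i nez-Legaz \cite{ML} and, under Slater's condition, set-valued convex processes by Garc\'\i a-Casta\~no and Melguizo Padial \cite{GM}.

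We show that ordinary matrices suffice almost always, provided the weight $\lambda$ is eliminated from $(D^S)$. The resulting dual is
$$(D)\qquad \Max_{(U,v)\in\cB}h(U,v),\qquad h(U,v)=Ub+v,$$
where
$$\cB=\big\{(U,v)\in\R^{k\times m}\times\R^k:\big((L-UA)(C)+\R v\big)\cap(-K)=\{0\}\big\}.$$
It has the same objective values as $(D^S)$ when $C$ is polyhedral, and the same as $(D^I)$ when $b\neq0$.

Our main result is that for definable cones and any $A$ and $L$, strong duality holds at all the efficient solutions unless $b$ lies in a thin set (Theorem 3). It comes from a multiplier theorem valid for every definable convex vector problem (Theorem 2). Next we determine the cones $C$ for which no strictly feasible problem is exceptional (Theorem 4), and treat arbitrary cones with generic matrices (Theorem 5). After converse duality has been established, Section 3 compares the duals and shows that Theorem 3 is sharp.

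\section{Weak, strong and converse duality for the conic problem}

A point $\bar x\in\cA$ is an \textit{efficient solution} to $(P)$ if $L\bar x\in\Min(L(\cA),K)$, and efficiency for the duals is defined likewise with $\Max$. We call $U\in\R^{k\times m}$ a \textit{multiplier} for $\bar x\in\cA$ if
\begin{equation}\label{mult}
\mbox{there is no } x\in C\mbox{ with } Lx-U(Ax-b)\leq_K L\bar x.
\end{equation}

{\bf Lemma 1.} {\it Let $M\subseteq\R^k$ be a convex cone and $v\in M$. Then $v\in\Min(M,K)$ if and only if $(M+\R v)\cap(-K)=\{0\}$.}\medskip

{\bf Proof.} Sufficiency follows from $M-v\subseteq M+\R v$. Conversely, let $w+tv=-\kappa$ with $w\in M$, $t\in\R$ and $\kappa\in K$. For small $\varepsilon>0$ we have $v-\varepsilon\kappa=\varepsilon w+(1+\varepsilon t)v\in M$, so the minimality of $v$ gives $\kappa=0$.\eop

{\bf Theorem 1.} (weak duality) {\it The inequality $Lx\leq_K Ub+v$ fails for all $x\in\cA$ and $(U,v)\in\cB$.}\medskip

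{\bf Proof.} The vector $Lx-Ub-v=(L-UA)x-v$ lies in $(L-UA)(C)+\R v$.\eop

Hence feasible solutions to $(P)$ and $(D)$ with equal objective values are both efficient. By Lemma 1, $U$ is a multiplier for $\bar x$ exactly when $(U,L\bar x-Ub)\in\cB$. We say that \textit{strong duality holds} if every efficient solution to $(P)$ has a multiplier. By what precedes, this is equivalent to
$$\Min(L(\cA),K)\subseteq\Max(h(\cB),K).$$

We first construct multipliers in a wider setting. For a convex set $G\subseteq\R^m\times\R^k$ put $G(b)=\{y:(b,y)\in G\}$. Call $U$ a \textit{multiplier at} $(b,y)\in G$ if no $(b',y')\in G$ fulfills $y'-U(b'-b)\leq_K y$. The next lemma is the key step. It says that the tangent planes of a smooth family of minimal points cannot be dominated by points of $G$ in a continuous way.\medskip

{\bf Lemma 2.} {\it Let $G$ be convex, $\Omega\subseteq\R^m$ nonempty and open, and $\varphi:\Omega\to\R^k$ a $C^1$ map with $\varphi(b)\in\Min(G(b),K)$ for all $b\in\Omega$. There are no continuous maps $d:\Omega\to\R^m$ and $\kappa:\Omega\to K\setminus\{0\}$ such that}
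\begin{equation}\label{dom}
\big(b+d(b),\ \varphi(b)+D\varphi(b)d(b)-\kappa(b)\big)\in G\quad\forall b\in\Omega.
\end{equation}

{\bf Proof.} Suppose that such maps exist. By Peano's existence theorem there are $T>0$ and a $C^1$ curve $\beta:[0,T]\to\Omega$ with $\beta'(t)=d(\beta(t))$. Put
$$p(t)=\big(\beta(t),\varphi(\beta(t))\big),\qquad q(t)=p(t)+p'(t)-\big(0,\kappa(\beta(t))\big).$$
Then $p(t)\in G$, the curve $q$ is continuous, and \eqref{dom} says that $q(t)\in G$. Integrating $(e^tp(t))'=e^t(p(t)+p'(t))$ over $[0,T]$ gives
\begin{equation}\label{avg}
p(T)-(0,\bar\kappa)=e^{-T}p(0)+\int_0^Te^{t-T}q(t)\,dt,\qquad
\bar\kappa:=\int_0^Te^{t-T}\kappa(\beta(t))\,dt.
\end{equation}
We have $e^{-T}+\int_0^Te^{t-T}dt=1$. The convex hull of the compact set $\{p(0)\}\cup q([0,T])$ is compact, so it contains the right-hand side of the first equality in \eqref{avg}. This hull lies in $G$, whence $\varphi(\beta(T))-\bar\kappa\in G(\beta(T))$.

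For the same reason, $\bar\kappa/(1-e^{-T})$ lies in the convex hull of $\kappa(\beta([0,T]))$. Since $K$ is pointed, $K\setminus\{0\}$ is convex, so $\bar\kappa\in K\setminus\{0\}$. This contradicts the minimality of $\varphi(\beta(T))$.\eop

{\bf Theorem 2.} {\it Let $G\subseteq\R^m\times\R^k$ be convex, and let $G$ and $K$ be definable.
\begin{itemize}
\item[(a)] Let $\varphi$ be a definable map on an open set $\Omega\subseteq\R^m$ with $\varphi(b)\in\Min(G(b),K)$ for all $b\in\Omega$. For all $b\in\Omega$ outside a thin set, $D\varphi(b)$ exists and is a multiplier at $(b,\varphi(b))$.
\item[(b)] There is a thin set $E\subseteq\R^m$ such that, for every $b\notin E$ and every $y\in\Min(G(b),K)$, a multiplier at $(b,y)$ exists.
\end{itemize}}

{\bf Proof.} (a) The set of those $b\in\Omega$ at which the assertion fails is definable by (O1). Suppose that it has an interior point. By (O3) it contains an open ball on which $\varphi$ is $C^1$. For each $b$ in this ball $D\varphi(b)$ is not a multiplier, so there are $d(b)\in\R^m$ and $\kappa(b)\in K\setminus\{0\}$ fulfilling the inclusion in \eqref{dom}. By (O2) they can be chosen definably, and by (O3) they are continuous on a smaller ball. This contradicts Lemma 2.

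(b) Let $E$ be the set of all $b$ for which some $y\in\Min(G(b),K)$ admits no multiplier at $(b,y)$. It is definable by (O1). If it contained an open ball, (O2) would provide a definable choice $y=\varphi(b)$ of such points on this ball, contradicting (a).\eop

{\bf Theorem 3.} (strong duality, generic right-hand side) {\it Let $C$ and $K$ be definable, and let $A$ and $L$ be arbitrary. There is a thin set $E\subseteq\R^m$ such that strong duality holds for every $b\notin E$.}\medskip

{\bf Proof.} Apply Theorem 2(b) to the definable convex cone
\begin{equation}\label{G}
G=\{(Ax,Lx):x\in C\}.
\end{equation}
Here $G(b)=L(\cA)$, and a multiplier at $(b,L\bar x)$ is a matrix fulfilling \eqref{mult}.\eop

If $A(C)$ does not span $\R^m$, the same proof can be carried out in $\spa A(C)$. So the exceptional set always has smaller dimension than the set of feasible right-hand sides.\medskip

{\it Remark 1.} For semidefinite programs Theorem 3 is effective. Let $C$ and $K$ be products of semidefinite cones. Writing positive semidefinite matrices as $YY^T$, one describes $E$ by a formula with three quantifier blocks, polynomially many variables and polynomially many polynomials of bounded degree. By \cite[Theorem 14.16]{BPR} there is an equivalent quantifier-free formula whose polynomials have number and degrees at most $2^{{\rm poly}(n,m,k)}$. Away from the zeros of the nonzero ones, membership in $E$ is locally constant. As $E$ has no interior points, their product vanishes on $E$. By the Schwartz--Zippel lemma, strong duality thus holds with probability at least $1-\delta$ when $b$ is drawn uniformly from any grid with $2^{{\rm poly}(n,m,k)}/\delta$ points per coordinate.\medskip

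{\it Remark 2.} Theorem 2 applies to the epigraph of the value map of any definable convex perturbation scheme. For instance, consider $\Min\{f(x):x\in S,\ g(x)\in b-\R^m_+\}$ with definable data, where $S$ and the $g_i$ are convex and $f$ is $K$-convex. Take $G=(g,f)(S)+\R^m_+\times K$. For $b$ outside a thin set, every efficient $\bar x$ has a matrix $U$ such that no $x\in S$ and $s\in\R^m_+$ fulfill $f(x)-U(g(x)+s-b)\leq_K f(\bar x)$.

The customary sign condition $-U(\R^m_+)\subseteq K$ cannot be added. Let $\rho$ be the squared distance to the unit ball of $S=\R^3$, and let
$$f(x)=(x_1+\rho(x),\,-x_1+\rho(x),\,x_3)^T,\quad g(x)=x_2,\quad K=\R^3_+,\quad -1<b<0.$$
The point $\bar x=(\sqrt{1-b^2},b,0)^T$ is efficient, because a feasible $x$ with $f(x)\in f(\bar x)-K$ has $\rho(x)=0$ and $x_1=\bar x_1$, hence $x=\bar x$. Consider $f(x)+(x_2-b)u$ with $u\in\R^3_+$. If $u_1+u_2>0$, all its entries have negative derivative at $\bar x$ in the direction $((u_1-u_2)/2,-1,-1)^T$. If $u_1=u_2=0$, its first two entries are constant on the disc $\{x:x_1=\bar x_1,\ x_2^2+x_3^2\leq b^2\}$, while the third takes negative values there. So the sign condition fails for a whole interval of right-hand sides.\medskip

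We now ask for which cones $C$ strict feasibility alone guarantees strong duality. No definability is assumed from here on, unless stated. Let $N\subseteq\R^n$ be a convex cone. We call $(\sigma,a)$ a \textit{tangent pair} for $N$ if
$$\sigma\in N^*,\qquad a\in(N\cap\sigma^\perp)^*,\qquad a+t\sigma\notin N^*\quad\forall t\in\R.$$
We call $(\sigma,a,\ell)$ a \textit{tangent triple} for $N$ if $(\sigma,a)$ is a tangent pair for $N$ and $(a,\ell)$ is a tangent pair for $N\cap\sigma^\perp$. Tangent pairs express the familiar nonclosedness behind the pathologies of scalar conic duality (cf.\ \cite{MI,PA}). It turns out that strictly feasible vector problems are governed by triples. The proof uses facial reduction, as in \cite{BW}, and lexicographic separation, as in \cite{ML}.\medskip

{\bf Lemma 3.} {\it If a convex cone $N$ has no tangent triple and $\sigma\in N^*$, then $F=N\cap\sigma^\perp$ has no tangent triple.}\medskip

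{\bf Proof.} Let $(\sigma',a,\ell)$ be a tangent triple for $F$. If $(\sigma,\sigma')$ is a tangent pair for $N$, then $(\sigma,\sigma',a)$ is a tangent triple for $N$. Otherwise $\sigma'+t\sigma\in N^*$ for some $t$. Then $\sigma''=\sigma'+(t+1)\sigma$ lies in $N^*$, agrees with $\sigma'$ on $F$, and fulfills $N\cap(\sigma'')^\perp=F\cap(\sigma')^\perp$. Hence $(\sigma'',a,\ell)$ is a tangent triple for $N$. Both cases contradict the hypothesis.\eop

For polyhedral cones the following statement amounts to the duality theorem of lexicographic linear programming \cite{IL}.\medskip

{\bf Lemma 4.} {\it Let $N$ be a convex cone without tangent triples such that $A(N)$ is a linear subspace. Suppose that $(c_i^Tx)_{i=1}^r$ is lexicographically nonnegative for all $x\in N\cap\ker A$. Then there are $z_1,\dots,z_r\in\R^m$ such that $((c_i-A^Tz_i)^Tx)_{i=1}^r$ is lexicographically nonnegative for all $x\in N$.}\medskip

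{\bf Proof.} We use induction on $r$. By (S) with $b=0$, the convex set $Z=\{z:c_1-A^Tz\in N^*\}$ is nonempty. This settles the case $r=1$. For $r\geq2$ choose successively
$$z_1\in\ri Z,\qquad \sigma=c_1-A^Tz_1,\qquad F=N\cap\sigma^\perp,$$
$$w\in\ri\big(A(F)^*\big),\qquad a=A^Tw,\qquad F'=F\cap a^\perp.$$
Note that $a\in F^*$. We claim that
\begin{equation}\label{ext}
\mbox{for every }\ell\in(F')^*\mbox{ there is }t\in\R\mbox{ with }\ell+ta\in F^*.
\end{equation}
This is clear if $F'=F$, so let $F'\neq F$. Suppose that $a+t\sigma\in N^*$ for some $t$, which may be taken positive. Then $z_1-w/t\in Z$. As $z_1\in\ri Z$, also $z_1+\varepsilon w\in Z$ for some $\varepsilon>0$, that is, $\sigma-\varepsilon a\in N^*$. Thus $a$ vanishes on $F$, contrary to $F'\neq F$. Therefore $(\sigma,a)$ is a tangent pair for $N$. Since $N$ has no tangent triple, $(a,\ell)$ is not a tangent pair for $F$, and \eqref{ext} follows.

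Next we show that $A(F')$ is a subspace. Every $w''\in A(F)^*$ vanishes on $A(F')$, because $w-\varepsilon w''\in A(F)^*$ for small $\varepsilon>0$ and $w$ vanishes on $A(F')$. If $w'\in A(F')^*$, then \eqref{ext} with $\ell=A^Tw'$ gives $w'+tw\in A(F)^*$ for some $t$, so $w'$ vanishes on $A(F')$, too. A convex cone on which all the elements of its dual cone vanish is a subspace.

By Lemma 3, applied twice, $F'$ has no tangent triple. On $F'\cap\ker A$ we have $c_1^Tx=\sigma^Tx=0$, so $(c_i^Tx)_{i=2}^r$ is lexicographically nonnegative there. The induction hypothesis gives $z_2,\dots,z_r$ such that, with $s_i=c_i-A^Tz_i$, the vector $(s_i^Tx)_{i=2}^r$ is lexicographically nonnegative on $F'$. In particular $s_2\in(F')^*$, and \eqref{ext} provides $t$ with $s_2+ta\in F^*$.

Replace $z_2$ by $z_2-(t+1)w$. Then $s_2$ becomes $s_2+(t+1)a$, which is unchanged on $F'$ and positive on $F\setminus F'$. As $\sigma$ is zero on $F$ and positive on $N\setminus F$, the assertion follows.\eop

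{\bf Theorem 4.} (strong duality, all strictly feasible problems) {\it The following statements about $C$ are equivalent.
\begin{itemize}
\item[(i)] Strong duality holds for all $k$, $K$, $m$, $A$, $L$ and all $b\in\ri A(C)$.
\item[(ii)] Strong duality holds for all strictly feasible problems with $k=m=2$, $K=\R^2_+$, $b=(1,0)^T$ and a compact feasible set.
\item[(iii)] $C$ has no tangent triple.
\end{itemize}}

{\bf Proof.} Clearly (i) implies (ii).

``(ii)$\Rightarrow$(iii)'' Let $(\sigma,a,\ell)$ be a tangent triple for $C$. Put $F=C\cap\sigma^\perp$ and take $e\in\inte C^*$. For $j=1,2,\dots$ there is $x_j\in F$ with $e^Tx_j=1$ and $(\ell+ja)^Tx_j<0$. Since $a\in F^*$ and $\ell\in(F\cap a^\perp)^*$, we have $a^Tx_j>0$ and $\ell^Tx_j<0$. The sequence is bounded, and a cluster point $\bar x$ fulfills $e^T\bar x=1$, $\sigma^T\bar x=a^T\bar x=0$ and $\ell^T\bar x\leq0$, hence $\ell^T\bar x=0$. Define
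$$Ax=(e^Tx,a^Tx)^T,\qquad Lx=(\sigma^Tx,\ell^Tx)^T,\qquad b=(1,0)^T.$$
The feasible set is compact. As $a$ takes both signs on $C$, we have $b\in\inte A(C)$. Every $Lx$ with $x\in\cA$ is lexicographically nonnegative and $L\bar x=0$, so $\bar x$ is efficient.

Suppose that $\bar x$ has a multiplier, with second column $u=(u_1,u_2)^T$. By \eqref{mult} for $e^Tx=1$ and by homogeneity, the convex cone $\{Lx-(a^Tx)u:x\in C\}$ meets $-\R^2_+$ only in $0$. Separation gives $\lambda\in\R^2_+\setminus\{0\}$ with
$$\lambda_1(\sigma-u_1a)+\lambda_2(\ell-u_2a)\in C^*.$$
Since $(a,\ell)$ is a tangent pair for $F$, restriction to $F$ shows that $\lambda_2=0$. Thus $\sigma-u_1a\in C^*$, and $u_1\geq0$ because $(\sigma,a)$ is a tangent pair for $C$. For $j\geq-u_2$ the vector $Lx_j-(a^Tx_j)u$ then has a nonpositive first entry and a negative second entry. This is a contradiction, so (ii) fails.

``(iii)$\Rightarrow$(i)'' Let $\bar x$ be efficient and $N=C+\R\bar x$. Since $b\in\ri A(C)$, we have $A(N)=\spa A(C)$. The three members of a tangent triple for $N$ would vanish at $\bar x$ and form a tangent triple for $C$, so $N$ has none. Let $M=L(N\cap\ker A)$. For $x\in N\cap\ker A$ and small $\varepsilon>0$ the point $\bar x+\varepsilon x$ is feasible, so efficiency gives $M\cap(-K)=\{0\}$.

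Put $M_0=M+K$. As long as $M_{i-1}$ is not a subspace, choose $\lambda_i\in M_{i-1}^*$ not vanishing identically on $M_{i-1}$ and put $M_i=M_{i-1}\cap\lambda_i^\perp$. The dimension drops at each step, so we end with a subspace $M_r$. The vectors $\lambda_1,\dots,\lambda_r$ are linearly independent, because $\lambda_1,\dots,\lambda_{i-1}$ vanish on $M_{i-1}$. For $y\in M_0$ the vector $\Lambda y:=(\lambda_i^Ty)_{i=1}^r$ is lexicographically nonnegative, and it is zero only if $y\in M_r$. If $\kappa\in K\cap M_r$, then $-\kappa\in M+K$, which forces $\kappa=0$. Consequently, $\Lambda y$ is not lexicographically nonnegative for any $y\in-K\setminus\{0\}$.

Apply Lemma 4 with $c_i=L^T\lambda_i$. By linear independence there is a matrix $U$ with $U^T\lambda_i=z_i$ for all $i$. Then $\Lambda(L-UA)x$ is lexicographically nonnegative for all $x\in N$, so $(L-UA)(N)\cap(-K)=\{0\}$. This says that $(U,L\bar x-Ub)\in\cB$.\eop

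{\it Remark 3.} Condition (iii) is easily decided for the usual cones.

(a) A polyhedral cone has no tangent pair, since $a+t\sigma$ is nonnegative on its finitely many generators for large $t$. A tangent pair for $C$ has $C\cap\sigma^\perp\neq C$. Hence (iii) holds if all the proper faces of $C$ are polyhedral, for instance for second-order cones, $p$-order cones and the exponential cone.

(b) Property (iii) passes from $C$ to $C\times\R_+$. Indeed, for a tangent pair of $C\times\R_+$ the functional $a+t\sigma$ is nonnegative on the added ray for large $t$, so the restrictions to $C$ form a tangent pair. The same argument applies on the face exposed by $\sigma$, so tangent triples restrict to tangent triples.

(c) Every nonpolyhedral closed convex cone has a tangent pair. By Mirkil's theorem \cite{MI} it has a nonclosed linear image in $\R^2$. This image misses a boundary ray of its closure. Take a nonzero $\sigma$ supporting the image along this ray and an $a$ negative on the ray, and pull both back. If $(\sigma_i,a_i)$ is a tangent pair for $C_i$, $i=1,2$, then $\big((\sigma_1,0),(a_1,\sigma_2),(0,a_2)\big)$ is a tangent triple for $C_1\times C_2$.

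(d) For a semidefinite cone of order at least three, the functionals $X_{11}$, $X_{22}+X_{13}$ and $X_{23}$ form a tangent triple. To see this, test them on $X=\xi\xi^T$ with $\xi=(1,0,-s,0,\dots)^T$ and $\xi=(0,1,-s,0,\dots)^T$ for large $s$.

Thus a product of orthants, second-order cones and semidefinite cones fulfills (i) exactly when it has at most one nonpolyhedral factor, this factor being isomorphic to a second-order cone.\medskip

For the remaining cones, the exceptions can also be removed by perturbing the matrices. Pataki and Tun\c cel \cite{PT} derived generic properties of scalar conic programs from results on the boundary structure of convex bodies. In the same spirit we use the following theorem of Zalgaller (\cite{ZA}, see also \cite[Section 2.3]{SC}). Null sets of subspaces refer to the rotation invariant measure.
\begin{itemize}
\item[(Z)] Given a convex body in $\R^d$ and $1\leq q<d$, consider the $q$-dimensional affine subspaces that lie in a supporting hyperplane and contain a nondegenerate segment of the body. Their direction spaces form a null set.
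\end{itemize}

{\bf Lemma 5.} {\it Let $Q\subseteq\R^p$ be a pointed closed convex cone and $0\leq q<p$. Almost every $q$-dimensional subspace $W$ fulfills either $W+Q=\R^p$ or}
\begin{equation}\label{gen}
W\cap Q=\{0\}\quad\mbox{\it and}\quad W\cap\spa(Q\cap s^\perp)=\{0\}\quad\forall s\in(Q^*\cap W^\perp)\setminus\{0\}.
\end{equation}

{\bf Proof.} Let $V=\spa Q$. If $q+\dim V\leq p$, almost every $W$ has $W\cap V=\{0\}$, and \eqref{gen} holds. Otherwise $W+V=\R^p$ almost surely. Then $W\cap V$ is uniformly distributed among the subspaces of $V$ of its dimension, and a nonzero $s\in W^\perp$ has a nonzero restriction to $V$. So we may assume that $\inte Q\neq\emptyset$ and $q\geq1$. For $e\in\inte C_0$, where $C_0=Q^*$, the set $Q_e=\{x\in Q:e^Tx=1\}$ is a convex body in its hyperplane.

Fix such an $e$. A subspace $W\not\subseteq e^\perp$ is spanned by $W_0=W\cap e^\perp$ and a unique $y\in W_0^\perp$ with $e^Ty=1$. If $W$ meets $Q\setminus\{0\}$ but not $\inte Q$, then $y$ lies on the relative boundary of the orthogonal projection of $Q_e$ to $W_0^\perp$. For each $W_0$ this is a null set of vectors $y$. By Fubini's theorem, almost every $W$ therefore meets $\inte Q$, in which case $W+Q=\R^p$, or fulfills $W\cap Q=\{0\}$.

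Let $\Sigma$ be the set of those $W$ with $W\cap Q=\{0\}$ for which \eqref{gen} fails. It is the intersection of an open and a $\sigma$-compact set, hence measurable. Let $e\in\inte Q^*$ and $W\in\Sigma$ with $W\subseteq e^\perp$. There are $s\in(Q^*\cap W^\perp)\setminus\{0\}$ and $0\neq d\in W\cap\spa F$, where $F=Q\cap s^\perp$. As $F\neq\{0\}$, the vector $s$ is not a multiple of $e$. Take $x\in\ri F$ with $e^Tx=1$. Then $x+W$ lies in the supporting hyperplane of $Q_e$ determined by $s$, and it contains the points $x\pm\varepsilon d\in Q_e$ for small $\varepsilon>0$. By (Z), the members of $\Sigma$ contained in $e^\perp$ form a null set of subspaces of $e^\perp$.

Now consider the rotation invariant measure on the pairs $(e,W)$ with $\|e\|=1$ and $W\subseteq e^\perp$. We have shown that the pairs with $e\in\inte Q^*$ and $W\in\Sigma$ form a null set. For each $W\in\Sigma$, separation shows that $W^\perp$ meets $\inte Q^*$, so the corresponding vectors $e$ form a nonempty open subset of the unit sphere of $W^\perp$. By Fubini's theorem $\Sigma$ is null.\eop

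{\bf Theorem 5.} (strong duality, generic matrices) {\it Let $C$, $K$ and $m$ be given. For all $(A,L)$ outside a Lebesgue null set, strong duality holds for every $b\in\ri A(C)$. For these matrices, moreover, $\cB=\emptyset$ or the cone $G$ in \eqref{G} is closed.}\medskip

{\bf Proof.} Let $Q=C\times K$ and $W=\{(x,-Lx):Ax=0\}$. If $m\geq n$, then $W=\{0\}$ for almost every $A$. If $m<n$, split $A=(A_1,A_2)$ and $L=(L_1,L_2)$ after the $m$th column. For invertible $A_1$, the subspace $W$ is the graph, over the last $n-m$ coordinates of $x$, of the pair of matrices
$$\big(-A_1^{-1}A_2,\ L_1A_1^{-1}A_2-L_2\big).$$
This pair is an invertible linear function of $(A_2,L_2)$, and such graphs form a chart of the Grassmannian. By Lemma 5 and Fubini's theorem, for almost all $(A,L)$ we have $W+Q=\R^{n+k}$ or \eqref{gen}.

In the first case $(0,-\kappa_0)\in W+Q$, so there is $x\in C\cap\ker A$ with $Lx\leq_K0$. Then $(P)$ has no efficient solution for any $b$, and $\cB=\emptyset$.

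In the second case $C\cap\ker A\cap\ker L=\{0\}$, so $G$ is closed by \cite[Theorem 9.1]{RC}. Let $b\in\ri A(C)$ and let $\bar x$ be efficient. As $L\bar x\notin\inte(L(\cA)+K)$, there is $\lambda\in K^*\setminus\{0\}$ such that $\bar x$ minimizes $\lambda^TLx$ over $\cA$. By (S) there is $z$ with $\sigma:=L^T\lambda-A^Tz\in C^*$ and $\sigma^T\bar x=0$. Put $F=C\cap\sigma^\perp$ and write $\spa F=V_0\oplus V_1$, where $V_0=\spa F\cap\ker A$. The nonzero vector $s=(\sigma,\lambda)$ lies in $Q^*\cap W^\perp$, and $Q\cap s^\perp=F\times(K\cap\lambda^\perp)$. So \eqref{gen} gives
\begin{equation}\label{tr}
L(V_0)\cap\spa(K\cap\lambda^\perp)=\{0\}.
\end{equation}
Since $A$ is injective on $V_1$, we can define $U$ on $A(V_1)$ by $UAx=Lx$, $x\in V_1$. As $\sigma$ vanishes on $V_1$, we have $\lambda^TUAx=z^TAx$ there. Because $\lambda\neq0$, this map extends to a matrix $U$ with $U^T\lambda=z$. Then $(L-UA)^T\lambda=\sigma$ and $(L-UA)(\spa F)=L(V_0)$.

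Let $(L-UA)(x-\bar x)=-\kappa$ with $x\in C$ and $\kappa\in K$. Multiplying by $\lambda^T$ gives $0\leq\sigma^Tx=-\lambda^T\kappa\leq0$. So $x\in F$ and $\kappa\in K\cap\lambda^\perp$. As $\bar x\in F$, we get $\kappa\in L(V_0)$, and \eqref{tr} yields $\kappa=0$. Thus $U$ is a multiplier for $\bar x$.\eop

Converse duality needs a closedness hypothesis already for $k=1$, where the primal infimum may fail to be attained. The one below holds whenever $\cA$ is nonempty and bounded, again by \cite[Theorem 9.1]{RC}. The proof follows the plan of \cite[Theorem 4]{BGW}.\medskip

{\bf Theorem 6.} (converse duality) {\it Let the cone $G$ in \eqref{G} be closed, and let $b$ not lie on the relative boundary of $A(C)$. For every efficient solution $(\bar U,\bar v)$ to $(D)$ there is an efficient solution $\bar x$ to $(P)$ with $L\bar x=\bar Ub+\bar v$.}\medskip

{\bf Proof.} Put $\bar y=\bar Ub+\bar v$. If $b\notin\cl A(C)$, there is $z$ with $z^Tb>0$ and $z^TAx\leq0$ on $C$. For $U=\bar U+\kappa_0z^T$ we have $(L-UA)(C)\subseteq(L-\bar UA)(C)+K$, so $(U,\bar v)\in\cB$. Its objective value $\bar y+(z^Tb)\kappa_0$ contradicts the maximality of $\bar y$. Hence $b\in\ri A(C)$.

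Suppose that $\bar y\notin L(\cA)$. By Theorem 1, $L(\cA)\cap(\bar y-K)=\emptyset$. Let $\Theta$ be a compact convex base of $K$, and let $K_j$ be the cone generated by the closed $1/j$-neighborhood of $\Theta$. Limits of sequences $\kappa_j\in K_j$ lie in $K$, and $K_j^*\setminus\{0\}\subseteq K^{*0}$. We claim that
$$L(\cA)\cap(\bar y+\kappa_0/j-K_j)=\emptyset\quad\mbox{for some }j.$$
Otherwise pick $y_j$ in each of these sets. If a subsequence is bounded, the closedness of $G$ gives a point of $L(\cA)\cap(\bar y-K)$, which is impossible. If $\|y_j\|\to\infty$, the points $(b,y_j)/\|y_j\|$ have a cluster point $(0,y)\in G$ with $y\in-K\setminus\{0\}$. Then $y\in(L-\bar UA)(C)$, contrary to $(\bar U,\bar v)\in\cB$. This proves the claim.

Separating the two disjoint convex sets, we obtain $\lambda\in K_j^*\setminus\{0\}$, which we scale so that $\lambda^T\kappa_0=1$, with
$$\alpha:=\inf_{x\in\cA}\lambda^TLx\geq\lambda^T\bar y+1/j.$$
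Take $z$ from (S) for $c=L^T\lambda$, and put $U=\kappa_0z^T$ and $v=\bar y-(\lambda^T\bar y)\kappa_0$. Then $\lambda\in K^{*0}$ is nonnegative on $(L-UA)(C)+\R v$, so $(U,v)\in\cB$. But $Ub+v=\bar y+(\alpha-\lambda^T\bar y)\kappa_0$, again contradicting maximality. So $\bar y=L\bar x$ for some $\bar x\in\cA$, which is efficient by Theorem 1.\eop

Combining Theorems 3--6 gives the conic counterpart of \cite[Corollary 1]{BGW}.\medskip

{\bf Corollary 1.} {\it Let $b$ not lie on the relative boundary of $A(C)$, and let $G$ be as in \eqref{G}. Then
$$\Min(L(\cA),K)=\Max(h(\cB),K)$$
in each of the following cases:
\begin{itemize}
\item[(a)] $G$ is closed, $C$ and $K$ are definable, and $b$ is outside the thin set of Theorem 3;
\item[(b)] $G$ is closed and $C$ has no tangent triple;
\item[(c)] $(A,L)$ is outside the null set of Theorem 5.
\end{itemize}}

\section{Comparisons with the classical vector duals}

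The first statement transfers the results above to the duals of \cite{IS} and \cite{H5}.\medskip

{\bf Theorem 7.} {\it We have $h^I(\cB^I)\subseteq h^H(\cB^I)\subseteq h(\cB)$, with equalities if $b\neq0$. Moreover $h^S(\cB^S)\subseteq h(\cB)$, with equality if $C$ is polyhedral.}\medskip

{\bf Proof.} If $U\in\cB^I$, then $0\in\Min((L-UA)(C),K)$, which gives the first inclusion. The second follows from Lemma 1. Let $b\neq0$ and $(U,v)\in\cB$, and put $U'=U+vb^T/\|b\|^2$. Then $U'b=Ub+v$ and $(L-U'A)(C)\subseteq(L-UA)(C)+\R v$, so $U'\in\cB^I$.

A triple $(\lambda,U,v)$ lies in $\cB^S$ exactly when $\lambda\in K^{*0}$ is nonnegative on $(L-UA)(C)+\R v$, and this implies $(U,v)\in\cB$. If $C$ is polyhedral and $(U,v)\in\cB$, that cone is polyhedral and meets $-K$ only in $0$. Such a $\lambda$ then exists by \cite[Lemma 2.2(i)]{H5} (see \cite[Lemma 1]{BGW}).\eop

In contrast, the duals containing a weight $\lambda\in K^{*0}$ reach all the efficient solutions for all strictly feasible data only in the polyhedral case. The first assertion below is standard.\medskip

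{\bf Theorem 8.} {\it If $(P)$ is strictly feasible, then
$$L(\cA)\cap h^S(\cB^S)=L(\cA)\cap h^L(\cB^L)=\PMin(L(\cA),K).$$
These sets equal $\Min(L(\cA),K)$ for all strictly feasible problems over $C$ if and only if $C$ is polyhedral.}\medskip

{\bf Proof.} Taking $z=U^T\lambda$ shows that $h^S(\cB^S)\subseteq h^L(\cB^L)$. For $(\lambda,z,v)\in\cB^L$ and $x\in\cA$ we have $\lambda^Tv\leq z^Tb\leq\lambda^TLx$, so $v$ is properly minimal if it lies in $L(\cA)$. If $\bar x$ minimizes $\lambda^TLx$ over $\cA$, where $\lambda\in K^{*0}$ and $\lambda^T\kappa_0=1$, take $z$ from (S) and $U=\kappa_0z^T$. Then $(\lambda,U,L\bar x-Ub)\in\cB^S$. This proves the equalities.

For polyhedral $C$ the second assertion follows from Theorems 4 and 7, as it does from \cite[Remark 1]{BGW}. Otherwise Remark 3(c) gives a tangent pair $(\sigma,a)$. For $e\in\inte C^*$, the limit argument in the proof of Theorem 4 gives $\bar x\in C$ with $e^T\bar x=1$ and $\sigma^T\bar x=a^T\bar x=0$. Take $A=e^T$, $b=1$, $Lx=(\sigma^Tx,a^Tx)^T$ and $K=\R^2_+$. Then $L\bar x=0$ is minimal. It is not properly minimal, since no $a+t\sigma$ lies in $C^*$.\eop

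{\it Remark 4.} No dual of the same form reaches more primal values than $(D)$. Let $\mathcal F$ be any set of pairs $(U,v)$, independent of $b$, such that the objective $Ub+v$ satisfies weak duality for every right-hand side. Then no $x\in C$ and $(U,v)\in\mathcal F$ fulfill $Lx\leq_K UAx+v$. If $Ub+v=L\bar x$ for some $\bar x\in\cA$, this is precisely \eqref{mult}, so $(U,v)\in\cB$.\medskip

{\it Remark 5.} The following example shows that the set $E$ in Theorem 3 can contain a hypersurface of strictly feasible right-hand sides. In it, $(D^S)$ and $(D^L)$ fail for all strictly feasible right-hand sides. Let $K=\R^2_+$ and
$$C=\left\{x=(t,u,w,y_1,y_2)^T:\ \begin{pmatrix}t&w\\ w&y_1\end{pmatrix}\succeq0,\ \begin{pmatrix}t&y_2\\ y_2&u+w\end{pmatrix}\succeq0\right\},$$
with $Ax=(t,u)^T$ and $Lx=(y_1,y_2)^T$. The cone $G$ is closed, as $C\cap\ker A\cap\ker L=\{0\}$. Up to scaling, the strictly feasible right-hand sides are $b=(1,\beta)^T$ with $\beta\in\R$, and
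$$L(\cA)=\{y:y_1\geq0,\ y_2^2\leq\beta+\sqrt{y_1}\}.$$
The minimal points form the curve $y_2=-(\beta+\sqrt{y_1})^{1/2}$. Its endpoint is $(0,-\sqrt\beta)^T$ for $\beta\geq0$ and $(\beta^2,0)^T$ for $\beta\leq0$. The slope is infinite there and finite and negative elsewhere, so the endpoint is the only improperly minimal point. By Theorem 8, $(D^S)$ and $(D^L)$ miss it for every $\beta$.

For $\beta\neq0$ the endpoint equals $Ub$, where $U$ is its Jacobian with respect to $b$:
$$U=\begin{pmatrix}0&0\\ -\sqrt\beta/2&-1/(2\sqrt\beta)\end{pmatrix}\ \mbox{ if }\beta>0,\qquad U=\begin{pmatrix}-\beta^2&2\beta\\ 0&0\end{pmatrix}\ \mbox{ if }\beta<0.$$
To check that $U\in\cB^I$, let $x\in C$ and $(L-UA)x\in-K$. For $\beta>0$ we get $y_1=w=0$, and the second entry $y_2+(\sqrt\beta\,t+u/\sqrt\beta)/2$ is nonnegative because $y_2^2\leq tu$. For $\beta<0$ the first entry is $(y_1+2\beta w+\beta^2t)+2|\beta|(u+w)$, a sum of two nonnegative terms, so it vanishes and $u+w=y_2=0$. In both cases $(L-UA)x=0$.

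For $\beta=0$ the endpoint $0$ has no multiplier. Let $q$ be the second column of any $U$. If $q_1\geq0$ take $x=(1,\varepsilon,0,0,-\sqrt\varepsilon)^T$, and if $q_1<0$ take $x=(1,-\varepsilon,2\varepsilon,4\varepsilon^2,-\sqrt\varepsilon)^T$. Then $x\in C$ and $Lx-U(Ax-b)\leq_K0$ for small $\varepsilon>0$. So the strictly feasible exceptions form exactly the ray $\{(t,0)^T:t>0\}$. By Remark 4, every dual of the form considered there fails on this ray.

\section{Conclusions}

For $C=\R^n_+$ it was proved in \cite{BGW} that $h^H(\cB^I)\subseteq h^S(\cB^S)$. For general cones and $b\neq0$ we have found instead
$$h^S(\cB^S)\subseteq h^I(\cB^I)=h^H(\cB^I)=h(\cB),$$
and for strictly feasible problems, in each case of Corollary 1,
$$L(\cA)\cap h^S(\cB^S)=\PMin(L(\cA),K)\subseteq\Min(L(\cA),K)=\Max(h(\cB),K).$$
By Remark 5 both inclusions can be strict on an open set of right-hand sides.

The descriptions of dual feasibility with and without a weight are thus equivalent for polyhedral cones, but behave very differently for the others. The weighted one captures the properly efficient solutions only. The one without a weight captures all the efficient solutions of all strictly feasible problems exactly when the constraint cone has no tangent triple. For every semidefinite problem, and every definable convex problem, a single matrix per efficient solution still suffices outside a thin set of right-hand sides. That set plays the role which $b=0$ plays in Isermann's theory, with the difference that no dual of the form described in Remark 4 can remove it.

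\end{document}
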